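# Starve, Then Exploit: The Minimax Regret of Cache Allocation with Unknown Power-Law Hit Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A cache is repeatedly divided among $N$ threads, and thread $i$ has expected hit rate $\gamma_i m^{\beta_i}$ when it holds a fraction $m$ of the memory. Glassner and Crammer introduced this model and analyzed it for a known exponent common to all threads. We determine the minimax regret when all $\gamma_i,\beta_i\in[0,1]$ are unknown, memory is arbitrarily divisible, and the horizon $T$ is known.

For all $N\ge2$ and $T\ge1$ the minimax regret has order $N\min\{T/\ln N,\sqrt{T/\ln N}\}$. When $N$ and $T/\ln N$ both tend to infinity, at any relative speed, it equals $(c_*+o(1))N\sqrt{T/\ln N}$ for an explicit constant $c_*\approx1.024$. Our algorithm explores by starving threads of memory, and this is necessary. For $T\ge\ln^2N$, an algorithm that always leaves each thread a fixed fraction of its fair share has worst-case regret $\Omega(N\sqrt T)$.

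## 1 Introduction

Suppose that a video encoder runs the same $N$ threads on every frame and must divide one cache among them. An equal split soon reveals each thread's hit rate. To improve on that split, the allocator also needs to know how each hit rate responds to a change in memory. It can learn this only by trying allocations that may be worse.

Glassner and Crammer [1] model the hit rate of thread $i$ by $\gamma_im^{\beta_i}$. For a known, shared exponent $\beta$, they state regret bounds of order $T^{2/3}$ for an explore-then-exploit algorithm (FETE) and $\widetilde O(T^{(1+\beta)/2})$ for an optimistic algorithm (UCB-RA). They regard a shared exponent as unrealistic, and their experiments also use separate exponents that are known only approximately. They leave that case without analysis.

We show how far regret guarantees for the full model can be taken. Write $\tau=T/\ln N$.

- **Rate and constant.** With divisible memory and a known horizon, the minimax regret has order $N\min\{\tau,\sqrt\tau\}$. Its ratio to $N\sqrt\tau$ converges to $c_*$ as $N,\tau\to\infty$ (Theorem 1). For $\beta>0$ this improves the power of $T$ in both bounds of [1], without knowledge of any exponent.
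- **Approximate exponents.** Knowing every exponent up to a relative error much larger than $\tau^{-1/4}$ does not reduce the worst-case leading constant (Theorem 3).
- **Optimism.** There is a family of instances on which any algorithm that always plays an optimal allocation of some member has worst-case regret $\Omega(N\sqrt T)$, for $T\ge\ln^2N$ (Corollary 7). This exceeds the minimax regret by a factor of order $\sqrt{\ln N}$.

The logarithm has a simple origin. A thread with a substantial hit rate at share $1/N$ must have exponent $O(1/\ln N)$, so small changes in its memory reveal little. Taking away nearly all of its memory reveals much more, and costs at most one hit per round.

Section 2 reviews related work, and Section 3 defines the problem and states the main theorem. Section 4 gives the algorithms and their analysis, Section 5 proves the lower bounds, and Section 6 concludes.

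## 2 Related work

Lattimore, Crammer and Szepesvári [2] study allocation with capped linear curves, each with one unknown parameter. Dagan and Crammer [3] obtain the optimal logarithmic dependence on the horizon for that model.

The closest later result on power laws is due to Bachoc, Cesa-Bianchi, Cesari and Colomboni [4], in a variant with censored feedback. For *known* exponents in $(0,1)$ and nonzero coefficients, they prove instance-dependent $O(\log^2T)$ regret. For arbitrary *known* monotone curves, they prove that $N\sqrt T$ is the minimax rate up to logarithms. In our problem the shape of each curve must be learned.

Montanari et al. [5] learn unknown parametric thresholds from censored observations. Fontaine, Mannor and Perchet [6] treat unknown concave curves, but observe noisy gradients. Bandit convex optimization [7] gives $\mathrm{poly}(N)\sqrt T$ regret, up to logarithms, for Lipschitz objectives. We know of no earlier determination of the minimax rate for unknown per-thread exponents.

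Our lower bound builds on ideas from dynamic pricing. Broder and Rusmevichientong [8] obtain a $\sqrt T$ bound from an optimal action that is uninformative, and Keskin and Zeevi [9] use the van Trees inequality. The preprint [10] derives a sharp local constant under constant curvature, using a prior of width $T^{-1/4}$ and the arithmetic–geometric mean inequality. Yang, Kwon and Kim [11] balance perturbation cost against estimation error in budget allocation, under a local quadratic approximation. In our problem the best experiment is far from the optimum, so the comparison of cost and information must hold for every allocation. That optimism can miss informative suboptimal actions was shown for linear bandits in [12].

Our elimination subroutine combines known tools: optimal design [13], elimination with horizon-dependent confidence levels [14], estimating equations for generalized linear bandits [15], and robust estimation from a sampled design [16].

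## 3 Problem Setting

There are $N\ge2$ threads and $T\ge1$ rounds. In round $t$ the algorithm chooses $m_{t,i}\ge0$ with $\sum_im_{t,i}\le1$ and observes every reward $s_{t,i}\in[0,1]$. Given the past and the allocation, $s_{t,i}$ has mean $\gamma_im_{t,i}^{\beta_i}$, where $\gamma_i,\beta_i\in[0,1]$ and $0^0=1$.

The algorithm knows $N$ and $T$, may randomize, and has no limit on its running time. It can replace each reward by a coin with that bias, so we take rewards to be binary. The upper bounds need no independence between threads.

We measure memory in fair shares, $x_i=Nm_i$, so that $\sum_ix_i\le N$. The curves become
$$f_i(x)=p_ix^{\beta_i},\qquad p_i=\gamma_iN^{-\beta_i}.$$
Let $\mathcal F$ be the family of these curves, let $\rho(\vec x)=\sum_if_i(x_i)$, and let $\vec x^*$ maximize $\rho$. The regret is
$$\mathcal R=\mathbb E\sum_{t\le T}\big(\rho(\vec x^*)-\rho(\vec x_t)\big).$$
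The minimax regret $\mathcal R^*(N,T)$ is the infimum over algorithms of the supremum of $\mathcal R$ over instances. *Fair-Share* is the algorithm that always plays $\vec1$.

Throughout,
$$L=\ln N,\qquad \tau=T/L,\qquad \ell=\ln\tau .$$
The leading constant is defined by
$$\kappa(p,w)=\frac{(1-e^{-w})(e^w-p)}{w^2},\qquad c_*^2=\min_{w>0}\ \max_{0\le p\le1}\ 2p\ln(1/p)\,\kappa(p,w).\tag{1}$$
The inner maximum is continuous in $w$ and diverges at $0$ and at $\infty$, so a minimizer $w_*$ exists. Numerically, $w_*\approx1.424$, the maximizing $p$ is about $0.334$, and $c_*\approx1.024$. The proofs do not use these values. Put $\kappa(p)=\inf_{w>0}\kappa(p,w)$, which is at least $1$.

**Lemma 1.**

(a) Every $f(x)=px^\beta$ in $\mathcal F$ satisfies $\beta\le\ln(1/p)/L$, $f(x)\le p(1+x)$, and $f(x)-f(1)\le\beta px$.

(b) Fair-Share has regret at most $N/(eL)$ per round.

(c) $c_*^2=\sup_{0<p<1}2p\ln(1/p)\,\kappa(p)$.

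*Proof.* Part (a) follows from $pN^\beta\le1$ and concavity. It gives $\beta p\le1/(eL)$, so
$$\rho(\vec x^*)-\rho(\vec1)\le\sum_i\beta_ip_ix_i^*\le N/(eL).$$

For (c), write
$$\kappa(p,w)=(1-p)\frac{e^w-1}{w^2}+p\,\frac{e^w-2+e^{-w}}{w^2}.$$
This is a nonnegative combination of $w^{-1},1,w,w^2,\dots$, so it is convex in $w$. As a function of $p\in[0,1]$, the objective in (1) is a product of two nonnegative concave functions, so it is quasi-concave. Sion's minimax theorem [17] therefore exchanges the two optimizations. ∎

**Theorem 1.** There are absolute constants $c,C>0$ such that, for all $N\ge2$ and $T\ge1$,
$$cN\min\{\tau,\sqrt\tau\}\le\mathcal R^*(N,T)\le CN\min\{\tau,\sqrt\tau\}.$$
Moreover, $\mathcal R^*(N,T)/(N\sqrt\tau)\to c_*$ as $\min\{N,\tau\}\to\infty$.

Below, $c$ and $C$ may change from line to line. The symbol $o(1)$ denotes a deterministic bound that tends to zero as $\min\{N,\tau\}\to\infty$, uniformly over instances and threads.

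## 4 Algorithms

We give two procedures. The first is an elimination method whose regret is small on threads with low hit rates. The second attains the constant $c_*$ and uses the first as a subroutine. Both exploit within
$$X=\Big\{\vec x:\ x_i\ge1/\tau\text{ for all }i,\ \ \sum_ix_i\le N\Big\}.$$
For $\tau\ge1$, the point $\vec y=(1-1/\tau)\vec x^*+\vec1/\tau$ lies in $X$. By concavity and Lemma 1(b),
$$T\big(\rho(\vec x^*)-\rho(\vec y)\big)\le N.\tag{2}$$

### 4.1 Threads with low hit rates

The next bound has no factor $\ln T$. This is what allows arbitrarily long horizons in Theorem 1.

**Lemma 2.** Suppose that $\tau$ exceeds a sufficiently large absolute constant and that $L\le\ell^{22}$. Let $S$ be a set of threads known to satisfy $p_i\le\bar p$, where $\ell^{-110}\le\bar p\le1$. Let $F$ be a known continuous function on $X$, and put $\tilde\rho(\vec x)=F(\vec x)+\sum_{i\in S}f_i(x_i)$.

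There is a procedure that uses $2\lceil T^{1/3}\rceil$ pilot rounds and then plays in $X$. Over at most $T$ rounds after the pilot, it satisfies
$$\mathbb E\sum_t\Big(\max_X\tilde\rho-\tilde\rho(\vec x_t)\Big)\le CN\sqrt{\bar pLT}.$$

*Proof.* Any step that is undefined on a failure event is completed arbitrarily.

*Step 1: reduction to nearly linear blocks.* Cover $[1/\tau,N]$ by $K\le C\ell^{22}$ disjoint dyadic intervals, and put $p'=\bar p/K^2$. The pilot plays $\vec1$ and $\vec1/e$ for $\lceil T^{1/3}\rceil$ rounds each. By Hoeffding's inequality, all empirical means are accurate to $T^{-1/7}$, except with probability $4N\exp(-2T^{1/21})\le1/T$. Assume this accuracy.

Call a thread in $S$ *weak* if its first empirical mean is below $p'/2$. A weak thread has $p_i\le p'$. For any other thread in $S$, let $\check f_i$ be the power function through its two empirical means. Both means have relative error $O(T^{-1/7}/p')$. Hence, on $[1/\tau,N]$,
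$$|\ln(\check f_i/f_i)|\le CKT^{-1/7}/p'\le\tfrac12\ln2.$$

We give each thread one or more *blocks*. A block consists of an interval, a feature map $\psi$ that vanishes off the interval, and a class $\mathcal G$ containing $f_i$.

- A weak thread has one block for each dyadic interval, with $\psi(x)=(1,\ln x)$ and $\mathcal G=\mathcal F$.
- Any other thread has the single block $[1/\tau,N]$, with $\psi(x)=\check f_i(x)(1,\ln x)$. Its class $\mathcal G$ consists of the curves in $\mathcal F$ within a factor $\sqrt2$ of $\check f_i$ on that interval.

For each $g\in\mathcal G$ there is a vector $\vartheta\in\mathbb R^2$ such that, on the block,
$$g(x)-f_i(x)=\lambda(x)\langle\vartheta,\psi(x)\rangle,\qquad1\le\lambda(x)\le2.\tag{3}$$
To see this, write
$$g-f_i=(\ln g-\ln f_i)\int_0^1f_i^{1-\theta}g^\theta\,d\theta .$$
The first factor is affine in $\ln x$. The integral varies by at most a factor $2$ on a dyadic interval, and is within a factor $\sqrt2$ of $\check f_i$ in the second case. If one of the curves is zero, which is possible only in the first case, (3) is immediate.

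*Step 2: uniform estimation.* Fix a finite set $\mathcal A\subset X$, a sample size $n$, and $\delta\le1/2$. Consider a group of threads with $p_i\le q$ and at most $K'$ blocks each. For block $k$ of thread $i$, put
$$\phi_k(\vec x)=\psi_k(x_i)/\sqrt{1+x_i},$$
and work in the span of $\phi_k(\mathcal A)$.

Choose a distribution $\nu$ on $\mathcal A$ that maximizes $\sum_k\ln\det\mathbb E_\nu[\phi_k\phi_k^\top]$. Change bases so that each of these matrices is the identity. Differentiating toward a point mass gives
$$\sum_k\|\phi_k(\vec x)\|^2\le2NK'\qquad(\vec x\in\mathcal A).\tag{4}$$

Play $n$ independent draws from $\nu$. For a given block, define $M(g)=\mathbb E_\nu[g(x_i)\psi(x_i)/(1+x_i)]$. The vectors $s_{t,i}\psi(x_{t,i})/(1+x_{t,i})$ are i.i.d. with mean $M(f_i)$. By Lemma 1(a), their mean squared norm is at most $2q$.

For a scalar variable of variance $\sigma^2$, the median-of-means estimator has error at most $C\sigma\sqrt{\ln(1/\delta')/n}$ with probability $1-\delta'$, provided $n\ge C\ln(1/\delta')$ [18]. Apply it to each coordinate of each block. With probability $1-\delta$, all the resulting estimates satisfy
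$$\|\widehat M-M(f_i)\|\le\epsilon:=C\sqrt{q\ln(NK'/\delta)/n}.$$
If $n$ is too small for that estimator, $\widehat M=0$ satisfies the same bound.

In each block choose $g\in\mathcal G$ with $\|M(g)-\widehat M\|\le\epsilon$. By (3),
$$\|\vartheta\|^2\le\mathbb E_\nu\big[\lambda\langle\vartheta,\phi\rangle^2\big]=\langle\vartheta,M(g)-M(f_i)\rangle\le2\epsilon\|\vartheta\|.$$
The error at $x_i$ is therefore at most $4\epsilon\sqrt{1+x_i}\,\|\phi_k(\vec x)\|$, where $k$ is the block containing $x_i$. By Cauchy–Schwarz and (4), the total error of the group is at most $8\epsilon N\sqrt{K'}$ at every $\vec x\in\mathcal A$.

Use $(q,K')=(\bar p/K^2,K)$ for the weak threads and $(q,K')=(\bar p,1)$ for the others. In $2n$ rounds we then estimate $\tilde\rho$ on all of $\mathcal A$ to within $CN\sqrt{\bar p\ln(N/\delta)/n}$, with probability $1-\delta$.

*Step 3: elimination.* The curves in $\mathcal F$ are uniformly Lipschitz on $[1/\tau,N]$. So there is a finite set $X_0\subset X$ that contains a $1/T$-optimal point for every possible $\tilde\rho$. Let $\mathcal A_0$ consist of the points of $X_0$ with $F\ge\max_{X_0}F-2\bar pN$. Since $0\le\sum_{i\in S}f_i(x_i)\le2\bar pN$, this set contains the best point of $X_0$, and its gaps to that point are at most $4\bar pN$.

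Phase $j=0,1,\dots$ applies Step 2 to $\mathcal A_j$ with $n=2^j$ and $\delta_j=2^j/T$, stopping if the horizon is reached. Its error bound is
$$\varepsilon_j=CN\sqrt{\bar p\,2^{-j}\ln(NT2^{-j})}.$$
The set $\mathcal A_{j+1}$ keeps the points whose estimates are within $2\varepsilon_j$ of the largest estimate.

If all phases before $j$ succeed, the best point survives and every gap in $\mathcal A_j$ is at most $4\varepsilon_{j-1}$. This also holds for $j=0$. If phase $j$ is the first to fail, the same gap bound holds in all later rounds, because the sets are nested. The expected loss is thus at most
$$\sum_{2^j\le T}4\varepsilon_{j-1}(2^{j+1}+\delta_jT)\le CN\sqrt{\bar p}\sum_{2^j\le T}2^{j/2}\sqrt{L+\ln(2T/2^j)}\le CN\sqrt{\bar pLT}.$$
Discretization and failure of the pilot add at most $1+4\bar pN$. ∎

### 4.2 Starve, then exploit

Now let $N$ and $\tau$ be large. Call the horizon *short* if $\ell^{22}\le L$, and *long* otherwise. Set
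$$n_0=\lceil\sqrt T\rceil,\qquad \eta=\begin{cases}\tau^{-1/2}\ell^{-3}&\text{short horizon},\\ L^{-5}&\text{long horizon},\end{cases}\qquad\bar\beta=\frac{\ln(2/\eta)}L.$$
In both cases,
$$2/\eta\le\tau,\qquad n_0\eta\ge\ell^8,\qquad\bar\beta\sqrt L=o(1).\tag{5}$$

---

**Algorithm STE (Starve, Then Exploit)**

1. **Measure.** Play Fair-Share for $n_0$ rounds and record the mean rewards $\hat p_i$. Call thread $i$ *heavy* if $\hat p_i\ge\eta$, and *light* otherwise.

2. **Starve.** During the next $2n_0$ rounds, run the following steps in parallel for all heavy threads. A thread receives $x=1$ whenever it is not being scanned or probed. We omit the thread index.

   - *Scan.* For $j=0,\dots,\lceil3\ell\rceil$, put $v_j=2^j/(4\bar\beta)$. Allocate $e^{-v_j}$ for $\lceil\ell^6/\hat p\rceil$ rounds and record the mean $\hat q_j$. For the first $j$ with $\hat q_j\le\hat p/2$, set $v=w_*v_j/\ln(\hat p/\hat q_j)$.
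   - *Probe.* Allocate $e^{-v}$ for
   $$n=\min\Big\{n_0,\ \Big\lceil\frac{c_*\sqrt\tau}{2(1-e^{-w_*})\hat p}\Big\rceil\Big\}$$
   rounds and record the mean $\hat q$.
   - *Fit.* Set $\hat\beta=\ln(\hat p/\hat q)/v$ and $\hat f(x)=\hat px^{\hat\beta}$.

   If no such $j$ exists, a logarithm is undefined, or $\hat\beta\notin[0,2\bar\beta]$, stop these steps for the thread and set $\hat f=0$.

3. **Exploit.** For a short horizon, set $\hat f_i=0$ for the light threads and always play a maximizer of $\sum_i\hat f_i(x_i)$ over $X$. For a long horizon, run Lemma 2 with $S$ the set of light threads, $\bar p=2\eta$, and $F(\vec x)=\sum_{i\text{ heavy}}\hat f_i(x_i)$.

---

By (5), a scan takes at most $C\ell^7/\eta\le n_0$ rounds. Stage 2 only removes memory, so its allocations are feasible. The probe aims to lower each hit rate to a fraction $e^{-w_*}\approx0.24$ of its fair-share value.

**Theorem 2.** Uniformly over all instances, STE has regret at most $(c_*+o(1))N\sqrt\tau$.

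### 4.3 Analysis

We first split the exploitation loss into one term per thread. Put $S=\emptyset$ for a short horizon, and let $\tilde\rho=\sum_{i\notin S}\hat f_i+\sum_{i\in S}f_i$. Set $\Psi_i=0$ for $i\in S$. For $i\notin S$, define
$$\Psi_i=\max_{1/\tau\le x\le N}\Big\{f_i(y_i)-f_i(x)-L\Big[\hat f_i\Big(x+\frac{y_i-x}L\Big)-\hat f_i(x)\Big]\Big\}\ge0.$$

For $\vec x\in X$, the point $\vec x'=\vec x+(\vec y-\vec x)/L$ also lies in $X$. Concavity gives $f_i(y_i)-f_i(x_i)\le L[f_i(x_i')-f_i(x_i)]$ for $i\in S$. Summing over all threads,
$$\rho(\vec y)-\rho(\vec x)\le L\Big(\max_X\tilde\rho-\tilde\rho(\vec x)\Big)+\sum_i\Psi_i.\tag{6}$$
The next two lemmas concern a single thread, whose index we omit.

**Lemma 3.** Suppose that $0<\beta\le\bar\beta$ and $\hat f(x)=\hat px^{\hat\beta}$. If $a=\ln(\hat p/p)$ and $\xi=\hat\beta/\beta-1$ are both $O(\ell^{-2})$, then
$$\Psi\le(1+o(1))\,\frac{\beta p}2\,(1+3\beta y)\,(|a|+|\xi|)^2.$$

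*Proof.* Fix $x\ne y$, and write $y=x(1+d)$ and $x'=x(1+d/L)$. By Cauchy's mean value theorem,
$$\hat f(x')-\hat f(x)=e^\omega\big(f(x')-f(x)\big),\qquad\omega=a+\ln(1+\xi)+\xi\beta\ln u,$$
for some $u$ between $x$ and $x'$. By (5), $|\beta\ln u|\le\ell$, so $\omega=O(1/\ell)$.

Hold $\omega$ fixed. The expression maximized in $\Psi$ equals $\beta f(x)H(d)$, where
$$H(d)=\int_0^dh(t)\,dt,\qquad h(t)=(1+t)^{\beta-1}-e^\omega(1+t/L)^{\beta-1}.$$
The sign of $h(t)$ is that of $(1-\beta)\ln\frac{1+t/L}{1+t}-\omega$, which decreases on $t>-1$. Thus $H$ increases up to a point $t_0=-(1+o(1))\omega$ and decreases afterwards. Between $0$ and $t_0$ we have $h'=-1+o(1)$. Therefore
$$H(d)\le H(t_0)=(1+o(1))\,\omega^2/2.$$

Also, $H(-1/2)=\frac12-\ln2+o(1)$ and $H(1)=\ln2-1+o(1)$ are negative. So only $-1/2<d<1$ matters, and then $x$ and $u$ are within a factor $2$ of $y$. It follows that $f(x)=(1+o(1))py^\beta$ and
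$$|\omega|\le(1+o(1))(|a|+|\xi|)\max\{1,|1+\beta\ln y|\}.$$

It remains to bound $y^\beta\max\{1,(1+\beta\ln y)^2\}$. For $y\le1$ this is at most $1$, because $e^{-w}(1-w)^2\le1$ for $w\ge0$. For $y\ge1$ it is at most $y^{3\beta}\le1+3\beta y$. ∎

Let $D=\sum_{t\in\text{Stage 2}}(p-f(x_t))\ge0$ be the reward that the thread loses to starvation.

**Lemma 4.** $\mathbb E[D+T\Psi]\le c_*\sqrt\tau+o(1)(1+y)\sqrt\tau$.

*Proof.* Let $G$ be the event that both of the following hold:

- $|\hat p-p|\le\ell^{-2}\max\{p,\eta\}$;
- every mean recorded for this thread in Stage 2 is within $\ell^{-2}p$ of the true hit rate at that allocation.

Under the first condition, a light thread has $p\le2\eta$. A heavy thread has $p\ge\eta/2$, hence $\beta\le\bar\beta$, and also $\hat p/p=1+O(\ell^{-2})$. Each of its batches then has length at least $\ell^6/(2p)$. Bernstein's inequality and (5) give
$$\Pr(G^c)\le C\ell e^{-\ell^2/6}.$$

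For $x\ge1/\tau$, Lemma 1(a) and $1-\tau^{-\beta}\le\beta\ell$ give
$$f(y)-f(x)\le\beta p(y+\ell).\tag{7}$$
We consider four cases.

*Failure of $G$.* Every fitted curve is nondecreasing, has exponent at most $2\bar\beta$, and is bounded by $N^{2\bar\beta}\le\tau^2$. Since $x'\ge(1-1/L)x$, we have $L[\hat f(x)-\hat f(x')]\le4\bar\beta\tau^2$. The thread is starved for at most $C(\ell^7+\sqrt\tau)/\eta$ rounds. With (7), this shows that $D+T\Psi\le\tau^4(1+y)$ always. Thus $G^c$ contributes $o(1)(1+y)$.

*A light thread, on $G$.* Here $D=0$. For a long horizon, $\Psi=0$ as well. For a short horizon, (7) and Lemma 1(a) give
$$T\Psi\le2\tau\eta\ell(y+\ell)=2\sqrt\tau\,(y+\ell)/\ell^2=o(1)(1+y)\sqrt\tau.$$

*A heavy thread whose scan finds no index, on $G$.* The scan costs at most $C\ell^7$. Its last batch shows that $\beta v_{\lceil3\ell\rceil}\le1$, so $\beta\le4\bar\beta/\tau^2$. By (7), $T\Psi=o(1)(1+y)$.

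*A heavy thread whose scan finds an index $j$, on $G$.* Call this event $G'$. Since $\beta v_0\le1/4$, we have $j\ge1$. The choice of $j$ then gives
$$\ln2-o(1)\le\beta v_j\le2\ln2+o(1).$$
Consequently $\ln(\hat p/\hat q_j)=\beta v_j+O(\ell^{-2})$, and
$$w:=\beta v=w_*\big(1+O(\ell^{-2})\big).$$
The starvation cost is therefore
$$D\le C\ell^7+np(1-e^{-w})\le(c_*/2+o(1))\sqrt\tau.\tag{8}$$

Put $q=pe^{-w}$ and $a'=\ln(\hat q/q)$. Both $a$ and $a'$ are $O(\ell^{-2})$, and $\xi=(a-a')/w$. The fit is thus accepted, and Lemma 3 applies with
$$|a|+|\xi|\le C|a|+|a'|/w.$$
For the first term, $\mathbb E(\hat p/p-1)^2\le1/(n_0p)$ and (5) give
$$T\beta p\,\mathbb E[a^2\mathbf 1_{G'}]\le2\bar\beta T/n_0=o(\sqrt\tau).\tag{9}$$

For the second term, condition on a history before the probe that is consistent with $G'$. Then
$$\mathbb E(\hat q/q-1)^2=\frac{e^w-p}{np},\qquad\frac1n\le\frac1{n_0}+(1+o(1))\frac{2p(1-e^{-w_*})}{c_*\sqrt\tau}.$$
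On $G'$ we have $|a'|\le(1+o(1))|\hat q/q-1|$. Hence
$$\frac{T\beta p}2\,\mathbb E\Big[\frac{a'^2}{w^2}\mathbf 1_{G'}\Big]\le o(\sqrt\tau)+(1+o(1))\frac{T\beta p\,\kappa(p,w_*)}{c_*\sqrt\tau}\le\Big(\frac{c_*}2+o(1)\Big)\sqrt\tau.\tag{10}$$
The last step uses $T\beta p\le\tau p\ln(1/p)$ and (1).

Minkowski's inequality combines (9) and (10) into
$$T\,\mathbb E[\Psi\mathbf 1_{G'}]\le(1+3\bar\beta y)(c_*/2+o(1))\sqrt\tau.$$
Adding (8) and the other three cases proves the lemma. ∎

*Proof of Theorem 2.* By Lemma 1(b), the first two stages cost at most $3n_0N/(eL)+\sum_iD_i$, and the first of these terms is $o(N\sqrt\tau)$. Since $\sum_iy_i\le N$, Lemma 4 gives
$$\sum_i\mathbb E[D_i+T\Psi_i]\le(c_*+o(1))N\sqrt\tau.$$
For a short horizon, STE maximizes $\tilde\rho$, so (2) and (6) finish the proof.

For a long horizon there are three more contributions.

- By Chernoff's bound, some light thread has $p_i>2\eta$ with probability at most $Ne^{-n_0\eta/4}$. This is at most $1/T$, because $n_0\eta\ge\sqrt\tau\,\ell^{-110}$ and $L\le\ell^{22}$. The event contributes at most $N$.
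- The pilot of Lemma 2 costs at most $2N\lceil T^{1/3}\rceil$.
- When all light threads have $p_i\le2\eta$, Lemma 2 bounds the expected sum of the first terms in (6) by $L\cdot CN\sqrt{L^{-5}LT}=CN\sqrt{\tau/L}$.

Each is $o(N\sqrt\tau)$. ∎

*Proof of the upper bounds in Theorem 1.* Theorem 2 gives the asymptotic bound. It also gives $\mathcal R^*\le2c_*N\sqrt\tau$ whenever $N\ge N_0$ and $\tau\ge\tau_0$, for absolute constants $N_0$ and $\tau_0$.

Enlarge $\tau_0$ so that Lemma 2 applies whenever $N<N_0$ and $\tau\ge\tau_0$. In that range, use it with all threads in $S$, $\bar p=1$ and $F=0$. With (2), this gives regret at most $CN\sqrt\tau$, since $L$ is bounded. For $\tau<\tau_0$, Fair-Share has regret at most $N\tau/e\le CN\min\{\tau,\sqrt\tau\}$. ∎

## 5 Lower bounds

In the hard instances, all threads look identical under Fair-Share. Let $\mathcal H(p,\beta,\delta)$ be the set of instances with independent Bernoulli rewards in which
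$$p_i=p,\qquad\beta_i=\beta(1+z_i),\qquad|z_i|\le\delta.$$
The algorithm may know $p$, $\beta$ and $\delta$.

**Theorem 3.** There are absolute constants $b\in(0,1/8]$ and $c>0$ such that (i) and (ii) hold for all $N\ge2$, $T\ge1$ and $\delta_0\in(0,1/8]$.

(i) Every algorithm has regret at least $cN\min\{\delta_0^2\tau,\sqrt\tau\}$ on some instance in $\mathcal H(\frac12,b/L,\delta_0)$.

(ii) Let $r\ge1$. Every algorithm that never assigns a positive fraction of memory below $1/(rN)$ has regret at least
$$cN\min\Big\{\delta_0^2\tau,\ \sqrt{T/\ln(er)}\Big\}$$
on some instance in the same family.

(iii) For every $\zeta>0$ there are $p,b',\Lambda$ with the following property. For all sufficiently large $N$ and $\tau$, every algorithm has regret at least $(c_*-\zeta)N\sqrt\tau$ on some instance in $\mathcal H(p,b'/L,\Lambda\tau^{-1/4})$.

Parts (i) and (iii) complete the proof of Theorem 1.

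For the next two lemmas, fix $p,\bar\gamma\in(0,1)$ and assume
$$0<\delta\le\tfrac18,\qquad0<\beta\le\tfrac14,\qquad pN^{\beta(1+\delta)}\le\bar\gamma.$$
Constants in these lemmas may depend on $p$ and $\bar\gamma$. For $|z|\le\delta$, put $\alpha=\beta(1+z)<1/2$ and define
$$\Delta_z(x)=1-x^\alpha+\alpha(x-1),\qquad J_z(x)=(\beta\ln x)^2\frac{px^\alpha}{1-px^\alpha},$$
with $J_z(0)=0$. The quantity $p\Delta_z(x)$ is the gap between the curve and its tangent at the fair share. The quantity $J_z(x)$ is the Fisher information about $z$ in one reward.

**Lemma 5.** For $0\le x\le N$:

(a) $\Delta_z(x)\ge\dfrac{\alpha(1-\alpha)(x-1)^2}{2\max\{1,x\}}$.

(b) $J_z(x)\le C\beta\big(1+\ln^+(1/x)\big)\Delta_z(x)$ if $x>0$.

(c) $\kappa(p)J_z(x)\le(1+C\delta+C\sqrt\beta)\,p\,\Delta_z(x)$.

*Proof.* (a) Both sides and their first derivatives vanish at $x=1$. The second derivative on the left is $\alpha(1-\alpha)x^{\alpha-2}$. On the right it is $\alpha(1-\alpha)\min\{1,x^{-3}\}$, which is no larger.

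(b) We have $J_z(x)\le C\beta^2(\ln x)^2\min\{1,x^\alpha\}$. For $x\ge1$, use (a) and $(x-1)^2/x\ge(\ln x)^2$. For $x=e^{-v}\le1$, use
$$\Delta_z(x)=\alpha\int_0^v(e^{-\alpha t}-e^{-t})\,dt\ge\alpha x^\alpha\int_0^v(1-e^{-t/2})\,dt\ge\frac{\alpha x^\alpha v^2}{4(1+v)}.\tag{11}$$

(c) The case $x=0$ is trivial, and the case $\ln^+(1/x)\le\beta^{-1/2}$ follows from (b). In the remaining case, apply (11) at $v=\beta^{-1/2}$. Since $\Delta_z$ decreases on $[0,1]$, this gives $\Delta_z(x)\ge c\sqrt\beta$, and so $\alpha\le C\sqrt\beta\,\Delta_z(x)$. With $w=\alpha\ln(1/x)$,
$$\kappa(p)J_z(x)\le\frac{\kappa(p,w)}{(1+z)^2}\,\frac{pw^2}{e^w-p}=\frac{p(1-x^\alpha)}{(1+z)^2}\le\frac{p(\Delta_z(x)+\alpha)}{(1-\delta)^2}.\qquad∎$$

To obtain the sharp constant, we must show that the costs of exploration and of estimation error add up for every adaptive algorithm.

**Lemma 6.** Suppose that $k>0$ satisfies $kJ_z(x)\le p\Delta_z(x)$ for all $|z|\le\delta$ and every share $x$ that the algorithm can use. For a sufficiently large constant $C_1$, put
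$$\epsilon=C_1(\sqrt\delta+\beta+k\beta),\qquad B=\frac{Tp\beta}2,\qquad\sigma^2=\Big(\frac13-\frac2{\pi^2}\Big)\delta^2.$$
If $\epsilon\le1/2$, then on some instance in $\mathcal H(p,\beta,\delta)$,
$$\frac{\mathcal R}N\ge\inf_{I\ge0}\Big\{(1-\epsilon)kI+\frac B{I+\pi^2/\delta^2}\Big\}-B\sigma^2\Big(\frac1N+3\epsilon\Big).\tag{12}$$

*Proof.* Draw the $z_i$ independently from the density $\delta^{-1}\cos^2(\pi z/(2\delta))$ on $[-\delta,\delta]$. This density has mean zero, variance $\sigma^2$ and Fisher information $\pi^2/\delta^2$. We bound the regret averaged over this prior.

Write $u_i=x_i-1$. Since $\sum_iu_i\le0$,
$$\rho(\vec1)-\rho(\vec x)\ge p\sum_i\big[\Delta_{z_i}(x_i)-\beta z_iu_i\big],\tag{13}$$
with equality when all memory is used.

*The gain of the optimum over Fair-Share.* Take $u_i=z_i-\bar z$, where $\bar z$ is the average of the $z_i$. Then $|u_i|\le2\delta$, and Taylor's theorem gives $\Delta_{z_i}(1+u_i)\le(1+\epsilon)\beta u_i^2/2$. Moreover $\sum_iz_iu_i=\sum_iu_i^2$, which has mean $(N-1)\sigma^2$. The equality case of (13) gives
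$$T\,\mathbb E\big[\rho(\vec x^*)-\rho(\vec1)\big]\ge(1-\epsilon)B(N-1)\sigma^2.\tag{14}$$

*A pointwise inequality.* Regard a share $x=1+u$ as an estimate of $z$, namely
$$\hat z(x)=(1-\epsilon)\,u\,\mathbf 1\{|u|\le\sqrt\delta\}.$$
We claim that every share the algorithm can use satisfies
$$p\big[\Delta_z(x)-\beta zu\big]\ge(1-\epsilon)kJ_z(x)+\frac{p\beta}{2(1-\epsilon)}\big[(\hat z(x)-z)^2-z^2\big].\tag{15}$$

If $|u|>\sqrt\delta$, the last bracket is zero. Lemma 5(a) gives $\Delta_z(x)\ge c\beta\sqrt\delta\,|u|$, so $\beta|zu|\le\epsilon\Delta_z(x)$. The hypothesis on $k$ then gives (15).

If $|u|\le\sqrt\delta$, then $J_z(x)\le C\beta^2u^2$. With Lemma 5(a), this yields
$$p\Delta_z(x)\ge kJ_z(x)+(1-\epsilon)p\beta u^2/2.$$
Subtracting $p\beta zu$ and completing the square gives (15).

*The estimation error.* We use the van Trees inequality [19] in the following form. Let a smooth prior density vanish at the ends of its interval and have Fisher information $I_0$. If a smooth model on a finite sample space has Fisher information $I(z)$, then every estimator satisfies
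$$\mathbb E(\hat z-z)^2\ge\frac1{\mathbb EI(z)+I_0}.$$

Condition on the algorithm's random seed and on all $z_j$ with $j\ne i$. The reward history takes finitely many values, and its likelihood is smooth in $z_i$. Its score is a sum of martingale differences with conditional variances $J_{z_i}(x_{t,i})$. Put $I_i=\mathbb E\sum_{t\le T}J_{z_i}(x_{t,i})$. Apply van Trees conditionally, and then Jensen's inequality. For every $t$, this gives
$$\mathbb E\big(\hat z(x_{t,i})-z_i\big)^2\ge\frac1{I_i+\pi^2/\delta^2}.$$

Sum (15) over threads and rounds, use (13), and add (14). The average regret is at least
$$\sum_i\Big[(1-\epsilon)kI_i+\frac B{I_i+\pi^2/\delta^2}\Big]-B\sigma^2\Big[\frac N{1-\epsilon}-(1-\epsilon)(N-1)\Big].$$
The last bracket is at most $1+3\epsilon N$, which proves (12). ∎

*Proof of Theorem 3.* For (i) and (ii), take $p=1/2$, $\bar\gamma=3/4$ and $\beta=b/L$ with $b\le1/8$. The standing assumptions hold for every $\delta\le1/8$, and $B=b\tau/4$.

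In case (i), Lemma 5(c) allows $k$ to be a positive absolute constant. In case (ii), Lemma 5(b) allows $k=c_0/(\beta\ln(er))$ for any sufficiently small absolute $c_0$. Choose absolute constants $b,c_0,\delta_1$ so small that $\epsilon\le1/100$ in both cases whenever $\delta\le\delta_1$. Set
$$\delta=\min\{\delta_0,\ \delta_1,\ (k/B)^{1/4}\}.$$

The function inside the infimum in (12) has derivative at least $(1-\epsilon)k-B\delta^4/\pi^4>0$. The infimum is therefore attained at $I=0$. Since $N\ge2$,
$$\frac{\mathcal R}N\ge B\delta^2\Big[\frac1{\pi^2}-0.53\Big(\frac13-\frac2{\pi^2}\Big)\Big]\ge0.03\,B\delta^2\ge c\min\{\delta_0^2\tau,\sqrt{kB}\}.$$
In case (i), $kB$ is a constant multiple of $\tau$. In case (ii), $kB=c_0T/(4\ln(er))$.

For (iii), fix $p\in(0,1)$, $0<b'<\ln(1/p)$, $\Lambda>0$ and $\bar\gamma\in(pe^{b'},1)$. Put $\beta=b'/L$ and $\delta=\Lambda\tau^{-1/4}$. The standing assumptions hold for large $N$ and $\tau$, and Lemma 5(c) allows $k=(1-o(1))\kappa(p)$.

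Now $\epsilon=o(1)$, $B=pb'\tau/2$ and $B\sigma^2=O(\sqrt\tau)$. By the arithmetic–geometric mean inequality, the infimum in (12) is at least $2\sqrt{(1-\epsilon)kB}-k\pi^2/\delta^2$. Hence
$$\frac{\mathcal R}{N\sqrt\tau}\ge\sqrt{2pb'\kappa(p)}-\frac{\pi^2\kappa(p)}{\Lambda^2}-o(1).$$
By Lemma 1(c), we can choose $p$ and $b'$ so that the first term exceeds $c_*-\zeta/2$. Taking $\Lambda$ large finishes the proof. ∎

**Corollary 7.** Let $T\ge\ln^2N$ and $\mathcal H=\mathcal H(\frac12,b/L,\frac18)$. Suppose that in every round an algorithm plays an allocation that is optimal for some member of $\mathcal H$. Then its regret is at least $cN\sqrt T$ on some member of $\mathcal H$.

*Proof.* An optimal allocation uses all the memory, is strictly positive, and equalizes the quantities $\beta_ix_i^{\beta_i-1}$. Some $x_j$ is at least $1$, so their common value is at most $\beta_j$. Thus $x_i^{1-\beta_i}\ge\beta_i/\beta_j\ge7/9$, and $x_i\ge(7/9)^2>1/2$ for every $i$. Apply Theorem 3(ii) with $r=2$, noting that $\tau\ge\sqrt T$. ∎

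The corollary covers greedy play with estimates in $\mathcal H$ and Thompson sampling with any prior on $\mathcal H$. It also covers optimistic algorithms that maximize jointly over allocations and a confidence set contained in $\mathcal H$.

## 6 Discussion

We determined the minimax regret of the power-law cache model with all parameters unknown. The order is exact for every $N\ge2$ and $T\ge1$, and the leading constant is exact as $N$ and $T/\ln N$ grow.

The explore-then-exploit principle of [1] attains that constant on the threads that dominate the regret, provided that it explores by starvation. On the hardest instances, the probe reduces a thread's fraction of the memory from $1/N$ to about $N^{-2.3}$. Theorem 3(ii) gives a lower bound on the price of forbidding such experiments.

These results describe statistical limits. The scan uses extremely small shares, the error terms in our proofs vanish slowly in $N$, and we make no claim about the running time of the elimination subroutine. The exact constant for a fixed number of threads remains open.
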